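\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{}
\renewcommand{\theassump}{(A\arabic{assump})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pone}{\mathcal{P}_1}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[Submodular mean field games with small common noise]{Selection without a Potential: Submodular Mean Field Games with Small Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the small common noise limit of mean field games on $\R^d$ that may have many equilibria and need not have a potential. The control cost is quadratic, the noises are additive, and the other costs are submodular with bounded Lipschitz gradients. Either the individual noise is nondegenerate or the costs are convex in the state. The common noise may be degenerate, but it must be able to push all coordinates upward. We prove that, as its intensity $\eps$ tends to zero, the whole family of equilibria converges to one equilibrium of the game without common noise, for all but countably many diagonal translates of every initial law. The limit does not depend on the covariance of the common noise. It is characterized by a midpoint rule, which is a dynamic form of risk dominance. For smooth costs and an open dense set of initial laws, the first order correction is the conditionally Gaussian process that Ahuja, Ren and Yang found for monotone games, with a remainder of order $\eps^2$.
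\end{abstract}

\maketitle

\section{Introduction}

A mean field game (MFG) describes a continuum of identical players, each of whom reacts to the distribution of the others. The theory goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}; see \cite{CD} for an extensive account. The game considered here is
\begin{equation}\label{mfg}
\begin{cases}
\alpha^*\in\arg\min_\alpha \E\Big[\int_0^T\big(\frac12\alpha_t\cdot\alpha_t+f(X^\alpha_t,m_t)\big)dt+g(X^\alpha_T,m_T)\Big],\\
dX^\alpha_t=\alpha_t\,dt+\sigma\,dW_t+\eps\Sigma\,dB_t,\qquad X^\alpha_0=\xi\sim m_0,\\
m_t=\Law(X^{\alpha^*}_t\,|\,B),
\end{cases}
\end{equation}
where $W$ is the individual noise and $B$ is common to all players. We call it the $\eps$-MFG.

Ahuja, Ren and Yang \cite{ARY} asked what the $0$-MFG says about the $\eps$-MFG when $\eps$ is small. For convex and weakly monotone costs they proved the expansion
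\begin{equation}\label{expansion}
X^\eps_t=X^0_t+\eps U_t+O(\eps^2),\qquad \alpha^\eps_t=\alpha^0_t+\eps A_t+O(\eps^2).
\end{equation}
Here $(U,A)$ solves a linear forward-backward stochastic differential equation (FBSDE) and is Gaussian with respect to the common noise. Monotonicity makes $X^0$ unique, and it makes the linear FBSDE solvable. When players have a strong incentive to imitate each other, the $0$-MFG can have several equilibria, and the leading term of \eqref{expansion} is already in question. Does $X^\eps$ converge at all? If so, which equilibrium is the limit, and does the answer depend on the noise?

The answers known to us for MFGs rely on a scalar structure. Common noise restores uniqueness in linear-quadratic games \cite{FT}, and Delarue and Foguen Tchuendom \cite{DFT} identified the limit in a one-dimensional example through the entropy solution of a scalar conservation law. In potential games the limit minimizes the potential. This was proved by Cecchin and Delarue \cite{CeD} for finite state spaces and by Cecchin and Dianetti \cite{CeDi} for linear-quadratic models. For the related limit of many players, Daudin, Jackson and Seeger \cite{DJS} recently proved selection of the minimizer, for generic initial conditions, in a class of games that are both submodular and potential. For submodular games without a potential, the existing theory provides least and greatest equilibria \cite{DFFN,Di} and extremal solutions of the associated equations \cite{MZ,LS}. It does not say which equilibrium a small noise selects.

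In economics, Frankel and Pauzner \cite{FP} and Burdzy, Frankel and Pauzner \cite{BFP} showed that aggregate shocks remove multiplicity in dynamic coordination games with two actions, and can select the risk-dominant action. With many actions, the equilibrium selected in static global games may depend on the structure of the noise \cite{FMP}.

The goal of this paper is to answer the three questions for submodular games in any dimension, with no potential and no restriction on the horizon or on the strength of the interaction. We assume that $\nabla_xf$ and $\nabla_xg$ are bounded and Lipschitz, that $\sigma>0$ or the costs are convex in $x$, and that the range of $\Sigma$ contains a vector with positive coordinates. The $\eps$-MFG then has a unique solution for $\eps>0$. This is a preliminary fact (Theorem \ref{wellposed}). Our main results concern the limit.
\begin{enumerate}
\item \emph{Convergence} (Theorem \ref{main}). The equilibrium feedbacks converge to a function $V^*$, uniformly up to a vanishing translation of the measure. For all but countably many diagonal translates of any initial law, $X^\eps$ converges to a solution $X^0$ of the $0$-MFG. No subsequence is extracted.
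\item \emph{Identification} (Theorem \ref{main}). The function $V^*$ is characterized in terms of the $0$-MFG alone, by a midpoint rule. In particular it does not depend on $\Sigma$.
\item \emph{First order expansion} (Theorem \ref{gauss}). For smooth costs, \eqref{expansion} holds around the selected equilibrium for an open dense set of initial laws, which has full measure on every diagonal line. Solvability of the linear FBSDE is part of the conclusion.
\end{enumerate}
We do not describe the limit at the exceptional initial laws, and we give no rate in (1). Our class of costs neither contains nor is contained in that of \cite{ARY}.

The main technical tool is a comparison principle for discontinuous feedbacks. Without a potential, the limit equation is an infinite-dimensional system in nonconservative form, so no entropy or viscosity theory is at hand. We first show, with a travelling wave barrier in the spirit of front propagation \cite{BS}, that the noise imposes a rule for contests between two strategies. We then show that this rule determines the feedback, however many equilibria compete and whether or not they are ordered. The proof follows a polygon along the discontinuity and then retraces it backward. The polygon plays the role of Dafermos' generalized characteristics \cite{Da}.

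The paper is organized as follows. Section \ref{sec2} describes the model and its decoupling functions. Section \ref{sec3} contains the main results. Section \ref{sec4} relates them to the vanishing viscosity method. The proofs are in the appendices.

\section{Mean field game with common noise}\label{sec2}

\subsection{Notations and general set up}

On $\R^d$ we use the norm $|x|=\max_i|x_i|$ and the coordinatewise order. A real number $h$ is identified with the vector $(h,\dots,h)$. Let $\Pone$ be the space of probability measures on $\R^d$ with a first moment, with the Wasserstein distance $\W$. If $\xi\sim m$, the \emph{diagonal translate} $m+h$ is the law of $\xi+h$. We write $m\le m'$ if there are $\xi\sim m$ and $\xi'\sim m'$ with $\xi\le\xi'$, and we set
\[
\rho(m,m')=\min_{\xi\sim m,\ \xi'\sim m'}\E|(\xi-\xi')^+|.
\]
Then $\rho\le\W$, $\rho$ satisfies the triangle inequality, and $\rho(m,m')=0$ exactly when $m\le m'$. For a function $V(t,x,m)$, we write $V(t,m)$ for $x\mapsto V(t,x,m)$. Inequalities between such functions hold for all $x$, and $\|\cdot\|$ is the supremum norm in $x$.

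As in \cite{ARY}, the probability space is a product $\Omega^0\times\tilde\Omega$. The first factor carries a $d$-dimensional Brownian motion $W$ and an independent initial $\sigma$-field, which we enlarge freely to realize couplings. The second carries a $d_0$-dimensional Brownian motion $B$. Their filtrations are $\F^0_t$ and $\F^B_t$, and $\F_t$ is the joint filtration. We write $\E^0$ and $\Law^0$ for expectation and law on $\Omega^0$, that is, conditionally on $B$.

We fix $T>0$, $\sigma\ge0$ and a $d\times d_0$ matrix $\Sigma$, and take $\eps\in[0,1]$. We call $\Sigma$ \emph{admissible} if
\[
\Sigma w_*\ge1\quad\text{for some }w_*\in\R^{d_0}.
\]
Every invertible matrix is admissible, and so is a single column with positive entries. A solution of the $\eps$-MFG is a square integrable, $\F_t$-progressive control satisfying \eqref{mfg}.

We normalize $f(0,m)=g(0,m)=0$, and put $F=-\nabla_xf$ and $G=-\nabla_xg$. In the following assumptions $H$ stands for either $F$ or $G$.

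\begin{assump}\label{A1}
(Bounded Lipschitz gradients) There is $K\ge1$ such that $|H|\le K$ and
\[
|H(x,m)-H(x',m')|\le K\big(|x-x'|+\W(m,m')\big).
\]
\end{assump}

\begin{assump}\label{A2}
(Submodularity) $H_i(x,m)\le H_i(x',m')$ whenever $x\le x'$, $x_i=x'_i$ and $m\le m'$.
\end{assump}

\begin{assump}\label{A3}
Either $\sigma>0$, or $f$ and $g$ are convex in $x$.
\end{assump}

Condition \ref{A2} is the differential form of the submodularity condition of \cite{DFFN,Di}. For $d=1$ it only says that $\partial_xf$ and $\partial_xg$ are nonincreasing in $m$. An example is $g(x,m)=-a(x)\int b\,dm$, where $a,b$ are nondecreasing and $a',b$ are bounded and Lipschitz. It has no potential unless $a'$ and $b'$ are proportional.

Throughout the paper,
\[
\lambda=K,\qquad M=K(1+T),\qquad M_1=M+1,\qquad R=3M_1+3.
\]
By \ref{A1} and \ref{A2}, the functions $\hat G=G+\lambda x$ and $\hat F=F+\lambda^2x$ are nondecreasing in $(x,m)$.

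\subsection{Decoupling functions, existence and uniqueness}

The first order condition for \eqref{mfg} is
\begin{equation}\label{foc}
\alpha_s=\E\Big[G(X_T,m_T)+\int_s^TF(X_r,m_r)\,dr\,\Big|\,\F_s\Big].
\end{equation}
We need a notion of decoupling function that allows discontinuities in $m$. Our sign is opposite to that of \cite{ARY}, so that the decoupling function is the control.

\begin{definition}\label{defdec}
A Borel map $V:[0,T]\times\R^d\times\Pone\to\R^d$ is a \emph{decoupling function at level $\eps$} if the following hold.
\begin{itemize}
\item[(i)] $|V|\le M$, $V$ is uniformly Lipschitz in $x$, and $\hat V=V+\lambda x$ is nondecreasing in $(x,m)$.
\item[(ii)] From each $(t,m)$ there starts a continuous \emph{flow} $(m_s)_{t\le s\le T}$ in $\Pone$, adapted to the increments of $B$ after $t$ and deterministic if $\eps=0$, whose \emph{characteristics}
\begin{equation}\label{char}
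dX_s=V(s,X_s,m_s)\,ds+\sigma\,dW_s+\eps\Sigma\,dB_s
\end{equation}
have two properties. If $X_t$ is $\F^0_t$-measurable with law $m$, then $\Law^0(X_s)=m_s$. For a characteristic started at any point and at any time in $[t,T]$, the control $\alpha_s=V(s,X_s,m_s)$ satisfies \eqref{foc}.
\end{itemize}
We call $V$ \emph{stable}, with constant $C_0>0$, if
\begin{equation}\label{S}
V(t,m)\le V(t,m'+C_0\delta)+C_0\delta\qquad\text{whenever }\rho(m,m')<\delta.
\end{equation}
\end{definition}

Stability says that a small change of the measure has no more effect than a small translation. It does not imply continuity.

\begin{thm}\label{wellposed}
Assume \ref{A1}--\ref{A3}, and let $\Sigma$ be admissible. There are constants $L$ and $C_0$, depending only on $d,K,T,\sigma$, with the following properties.
\begin{itemize}
\item[(a)] Every decoupling function is $L$-Lipschitz in $x$. Each of its flows, with the control $V(s,X_s,m_s)$, solves the $\eps$-MFG on $[t,T]$ with initial law $m$.
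\item[(b)] For $\eps\in(0,1]$ there is a decoupling function $V^\eps$ that is stable with constant $C_0$. It is Lipschitz in $m$ and $\frac12$-H\"older in $t$, with constants depending on $\eps$. For each initial condition, $\alpha^\eps_t=V^\eps(t,X^\eps_t,m^\eps_t)$ is the only solution of the $\eps$-MFG.
\end{itemize}
\end{thm}

\begin{proof} See Appendix \ref{appB}. \end{proof}

The mechanism behind (b) is the translation argument of \cite{FP}. We combine it with the continuation of Lipschitz decoupling functions, as in \cite{De,BLL}. Estimate \eqref{S} reflects the link between order, translations and contraction observed in \cite{CT}.

\section{Asymptotic analysis}\label{sec3}

\subsection{The midpoint rule}

A decoupling function at level $0$ chooses an equilibrium in every subgame of the $0$-MFG. In general there are many such choices. The following rule singles one out. A \emph{test pair} consists of two $L$-Lipschitz maps $\ell\le b$ from $\R^d$ to $\R^d$, both bounded by $M_1$.

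\begin{definition}
A function $V$ obeys the \emph{midpoint rule at scale $\tau$ with tolerance $\eta$} if the following holds for all $t\le T-\tau$, all $m\in\Pone$ and all test pairs. With $\xi\sim m$ independent of $W$ and
\[
m^*=\Law\Big(\xi+\tau\,\frac{\ell(\xi)+b(\xi)}2+\sigma W_\tau\Big),
\]
we have
\begin{align}
V(t,m-R\tau)\ge\ell,\quad V(t+\tau,m^*)\ge b\quad&\Longrightarrow\quad V(t,m+\eta\tau)\ge b-\eta,\label{Mp}\\
V(t,m+R\tau)\le b,\quad V(t+\tau,m^*)\le \ell\quad&\Longrightarrow\quad V(t,m-\eta\tau)\le \ell+\eta.\label{Mm}
\end{align}
\end{definition}

The implication \eqref{Mp} reads as follows. Suppose that the players are sure to use at least $\ell$ near the current state, and that moving only halfway from $\ell$ to $b$ would justify $b$ a moment later. Then they use at least $b$ now. In a symmetric coordination game with two actions, the risk-dominant action is likewise the best reply to an even mixture.

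\begin{definition}\label{defrd}
A decoupling function $V$ at level $0$ is \emph{risk-dominant} if it is stable, if $h\mapsto V(t,x,m+h)$ is right-continuous, and if for each $\eta>0$ it obeys the midpoint rule with tolerance $\eta$ at all sufficiently small scales.
\end{definition}

Right-continuity only breaks ties. Note that Definition \ref{defrd} does not involve the common noise. The next two propositions show that the noise imposes the rule, and that the rule determines the function.

\begin{prop}\label{barrier}
Assume \ref{A1}--\ref{A3}, and let $\Sigma$ be admissible. For each $\eta>0$ there is $\tau_0>0$ such that, for each $\tau\in(0,\tau_0]$ and all $\eps\le\eps_0(\eta,\tau)$, the function $V^\eps$ obeys the midpoint rule at scale $\tau$ with tolerance $\eta$. Here $\eps_0(\eta,\tau)>0$.
\end{prop}

\begin{proof} See Appendix \ref{appC}. \end{proof}

\begin{prop}[Comparison principle]\label{comparison}
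Assume \ref{A1}--\ref{A3}. Let $V_n,V'_n$ be decoupling functions at levels $\eps_n,\eps_n'\ge0$, stable with a common constant. Suppose that they obey the midpoint rule at scale $\tau_n\to0$ with tolerance $\eta_n\to0$, and that $\eps_n+\eps'_n=o(\tau_n)$. Then for each $\eta>0$ and all large $n$,
\[
V_n(t,m)\le V'_n(t,m+\eta)+\eta\qquad\text{for all }(t,m).
\]
\end{prop}

\begin{proof} See Appendix \ref{appD}. \end{proof}

\subsection{The selected equilibrium}

We can now state the first main result.

\begin{thm}\label{main}
Assume \ref{A1}--\ref{A3}.
\begin{itemize}
\item[(a)] The $0$-MFG has exactly one risk-dominant decoupling function $V^*$.
\item[(b)] For every admissible $\Sigma$ there are numbers $\omega=\omega(\eps)$, tending to $0$ with $\eps$, such that
\begin{equation}\label{levy}
V^*(t,m-\omega)-\omega\le V^\eps(t,m)\le V^*(t,m+\omega)+\omega\qquad\text{for all }(t,m).
\end{equation}
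\item[(c)] Call $(t,m)$ \emph{regular} if $\|V^*(t,m+h)-V^*(t,m)\|\to0$ as $h\to0$. For every $(t,m)$, the point $(t,m+h)$ is regular for all but countably many $h\in\R$.
\item[(d)] If $(0,m_0)$ is regular, then $V^*$ has a unique flow $(m^0_t)$ from $(0,m_0)$. Let $(X^0,\alpha^0)$ be the corresponding solution of the $0$-MFG. For every admissible $\Sigma$,
\[
\lim_{\eps\to0}\E\sup_{t\le T}\big(|X^\eps_t-X^0_t|^2+|\alpha^\eps_t-\alpha^0_t|^2\big)=0.
\]
\end{itemize}
\end{thm}

\begin{proof} See Appendix \ref{appE}. \end{proof}

\subsection{Linear variational FBSDE}

For the next term of the expansion we need more regularity.

\begin{assump}\label{A4}
For $H\in\{F,G\}$, the derivatives $\partial_xH(x,m)$ and $\partial_mH(x,m)(y)$ exist and are bounded and Lipschitz in $(x,m,y)$, with the distance $\W$ on measures. Here $\partial_m$ is the Lions derivative: for integrable $\xi$ and bounded $\zeta$, the derivative of $r\mapsto H(x,\Law(\xi+r\zeta))$ at $0$ is $\E[\partial_mH(x,\Law(\xi))(\xi)\zeta]$.
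\end{assump}

Let hats on random variables denote copies on a second copy of $\Omega^0$, with the same $B$. Along the selected equilibrium, define
\begin{align*}
\mathcal D_HU_s&=\partial_xH(X^0_s,m^0_s)U_s+\hat\E^0\big[\partial_mH(X^0_s,m^0_s)(\hat X^0_s)\hat U_s\big],\\
(\mathcal KU)_t&=\E\Big[\mathcal D_GU_T+\int_t^T\mathcal D_FU_s\,ds\,\Big|\,\F_t\Big].
\end{align*}
The linear variational FBSDE of \cite{ARY} takes the form
\begin{equation}\label{var}
U_t=\int_0^tA_s\,ds+\Sigma B_t,\qquad A_t=(\mathcal KU)_t.
\end{equation}
We write $\tn U_q$ for the norm of $\sup_t|U_t|$ in $L^q(\tilde\Omega;L^\infty(\Omega^0))$, that is, the $L^q$ norm of its essential supremum over $\Omega^0$.

\begin{thm}\label{gauss}
Assume \ref{A1}--\ref{A4}. There is an open dense set $\mathcal O\subset\Pone$, containing $m+h$ for every $m$ and almost every $h\in\R$, such that the following holds for $m_0\in\mathcal O$ and every admissible $\Sigma$. The point $(0,m_0)$ is regular, and \eqref{var} has a unique solution with $\tn U_2<\infty$. For almost every point of $\Omega^0$, the pair $(U,A)$ is a centered Gaussian process on $\tilde\Omega$. For all small $\eps$,
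\[
\E\sup_{t\le T}\Big(\Big|\frac{X^\eps_t-X^0_t}\eps-U_t\Big|^2+\Big|\frac{\alpha^\eps_t-\alpha^0_t}\eps-A_t\Big|^2\Big)\le C\eps^2,
\]
where $C$ may depend on $m_0$ but not on $\eps$.
\end{thm}

\begin{proof} See Appendix \ref{appF}. \end{proof}

\section{Connection to the vanishing viscosity method}\label{sec4}

Take $f=0$ and $g(x,m)=-x\cdot\Gamma(\bar m)$, where $\bar m$ is the mean of $m$ and $\Gamma:\R^d\to\R^d$ is bounded, Lipschitz and nondecreasing. Then \ref{A1}--\ref{A3} hold. The solutions of the $0$-MFG are the constant controls $c$ with $c=\Gamma(\bar m_0+Tc)$, and there can be many of them.

The construction in Appendix \ref{appB} gives $V^\eps(t,x,m)=v^\eps(t,\bar m)$, where $v^\eps$ is the solution, in the sense of stochastic characteristics, of
\[
\partial_tv+(v\cdot\nabla)v+\frac{\eps^2}2\operatorname{tr}(\Sigma\Sigma^\top\nabla^2)v=0,\qquad v(T,\cdot)=\Gamma.
\]
By Theorem \ref{main}(b),(c) and Fubini's theorem, $v^\eps$ converges almost everywhere, and the limit is the same for all admissible $\Sigma$.

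For $d=1$ this is Burgers' equation, and the midpoint rule expresses the Rankine--Hugoniot speed $(\ell+b)/2$. If $\Gamma$ is a gradient, the system reduces to a Hamilton--Jacobi equation. These two cases correspond to the methods of \cite{DFT} and \cite{CeDi}. For general $\Gamma$ neither reduction is available, and Proposition \ref{comparison} takes the place of the scalar uniqueness theorems.

\appendix

\section{Estimates for decoupling functions}\label{appA}

In this appendix $L$ is a Lipschitz constant in $x$ for the decoupling functions at hand, and $\Lambda=L+\lambda$. Constants $C$ may depend on $L$ and the data, but not on $\eps$. Along a characteristic, \eqref{foc} says that $V(s,X_s,m_s)+\int^sF(X_r,m_r)dr$ is a martingale. Integration by parts gives, for $s\le s'$,
\begin{equation}\label{hat}
\hat V(s,X_s,m_s)=\E\Big[e^{-\lambda(s'-s)}\hat V(s',X_{s'},m_{s'})+\int_s^{s'}e^{-\lambda(r-s)}\hat F(X_r,m_r)\,dr\,\Big|\,\F_s\Big].
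\end{equation}
Comparing with the point $(x\vee x',\Law(\xi\vee\xi'))$, we also have
\begin{equation}\label{oneside}
\hat H(x,m)-\hat H(x',m')\le C\big(|(x-x')^+|+\rho(m,m')\big),\qquad \hat H\in\{\hat F,\hat G\}.
\end{equation}

\begin{lem}\label{track}
Let $X$ solve \eqref{char}, where $V$ is $L$-Lipschitz and $\hat V$ is nondecreasing in $x$. Let
\[
dY_s=\beta_s\,ds+\sigma\,dW_s+\eps\Sigma\,dB_s+dN_s,
\]
with $N$ continuous and $N_t=0$. If $\beta_r\le V(r,Y_r,m_r)+\gamma_r$ on $[t,s)$, where $\gamma\ge0$, then
\[
|(Y_s-X_s)^+|\le e^{\Lambda(s-t)}\Big(|(Y_t-X_t)^+|+\int_t^s\gamma_r\,dr+2\sup_{[t,s]}|N|\Big).
\]
\end{lem}

\begin{proof}
Let $Z=Y-X$ and $z=|Z^+|$. Since $\hat V(r,Y_r,m_r)-\hat V(r,X_r,m_r)\le\Lambda z_r$, we have $dZ\le(\Lambda z-\lambda Z+\gamma)dr+dN$. Variation of constants gives $z_s\le z_t+\int_t^s(\Lambda z+\gamma)dr+2\sup|N|$. Apply Gronwall's lemma.
\end{proof}

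The lemma is pathwise. We often use it for a fixed path of $B$, up to the first time at which some strict inequality fails.

\begin{lem}\label{basic}
Let $V,V'$ be decoupling functions at levels $\eps,\eps'$.
\begin{itemize}
\item[(a)] For flows $(m_s)$ of $V$ and $(m'_s)$ of $V'$ on $[t,T]$,
\[
\sup_s\E\big\|\big(V(s,m_s)-V'(s,m'_s)\big)^+\big\|\le C\Big(\E\sup_s\rho(m_s,m'_s)+|\eps-\eps'|\Big).
\]
If $\eps=\eps'$, then $C$ depends only on $K,T,L$.
\item[(b)] Let $h>0$ and $\xi\sim m$. Take flows of $V$ from $(t,m)$ and $(t,m+h)$, with characteristics $X,X'$ started at $\xi,\xi+h$. Then
\[
X_s+e^{-\lambda T}h\le X'_s,\qquad \E\sup_s|X'_s-X_s|\le C\big(h+\|V(t,m+h)-V(t,m)\|\big).
\]
The variation of $h\mapsto V(t,m+h)$, in the norm $\|\cdot\|$, on any interval of length $1$ is at most a constant $C_1$ independent of $t,m,\eps$.
\item[(c)] Let $S\in[t,t+\tau]$ be a stopping time of $B$, deterministic if $V$ is not continuous. Along a flow from $(t,m)$, we have $\|V(t,m)-\E V(S,m_S)\|\le C\sqrt\tau$. With $P_\tau m=\Law(\xi+\sigma W_\tau)$, we have for all $\delta>0$
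\begin{equation}\label{speed}
V(t,m)\le V(t+\tau,P_\tau m+M\tau+\delta)+C\sqrt\tau\,(1+\eps/\delta).
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $\gamma_s$ be the norm on the left, and let $N_s=(\eps-\eps')\Sigma(B_s-B_t)$. Start characteristics $X,X'$ of the two flows at the same point at time $s$. Lemma \ref{track} gives $|(X_r-X'_r)^+|\le C(\int_s^T\gamma+\sup|N|)$. By \eqref{hat} with $s'=T$ and \eqref{oneside},
\[
\gamma_s\le C\,\E\Big[\int_s^T\gamma_r\,dr+\sup_r\rho(m_r,m'_r)+\sup|N|\,\Big|\,\F_s\Big].
\]
Take expectations and apply Gronwall's lemma.

(b) Let $Y_s=X_s+he^{-\lambda(s-t)}$. If $m_r\le m'_r$ on $[t,s]$, the drift of $Y$ is at most $V(r,Y_r,m'_r)$ there, so $Y_s\le X'_s$. The drifts are bounded by $M$, so $X\le X'$ for a further time $he^{-\lambda T}/(2M)$. Iterating proves the first inequality.

Set $a(m)=\sum_i\int(\hat V_i(t,x,m)+x_i)\,m(dx)$ and $Z_s=\hat V(s,X'_s,m'_s)-\hat V(s,X_s,m_s)\ge0$. Then
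\[
a(m+h)-a(m)=dh+\sum_i\E Z_{t,i}.
\]
By \eqref{hat}, $\E Z_s\le e^{\lambda T}\E Z_t$. Moreover $0\le X'_s-X_s\le h+\int_t^sZ_r\,dr$. Hence
\[
\E\sup_s|X'_s-X_s|\le C\big(a(m+h)-a(m)\big),
\]
which implies the second inequality. By (a), the same bound holds for $\|V(t,m+h)-V(t,m)\|$. It telescopes, and $a(m+1)-a(m)\le d(2M+\lambda+1)$.

(c) Use the martingale property along the characteristic from $(t,x)$, together with $\E|X_S-x|\le C\sqrt\tau$. For \eqref{speed}, note that $m_{t+\tau}\le P_\tau m+M\tau+\delta$ outside an event of probability at most $C\eps\sqrt\tau/\delta$.
\end{proof}

\section{Proof of Theorem \ref{wellposed}}\label{appB}

Steps 1--3 are a priori estimates for a decoupling function $V$ defined on an interval $[t_0,T]$.

\emph{Step 1: the Lipschitz constant in $x$.} Suppose first that $\sigma>0$. Let $L$ be the best constant, assume $L\ge1$, and put $\tau=1/(4L)$. Along one flow, start $X,X'$ at time $t$ from points $x,x'$ at distance $h$. If $t+\tau>T$, they stay within $2h$ of each other, and \eqref{foc} gives $|V(t,x,m)-V(t,x',m)|\le Ch$.

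Otherwise, drive $X'$ by $W_s-2h(s-t)/(\sigma\tau)$ on $[t,t+\tau]$. The maximal distance $\Delta$ between the two paths satisfies $\Delta\le3h+\Delta/4$. So $\Delta\le4h$, and $X'_{t+\tau}-X_{t+\tau}\le h+\Delta/4-2h\le0$. Therefore
\[
V(t+\tau,X'_{t+\tau},m_{t+\tau})\le V(t+\tau,X_{t+\tau},m_{t+\tau})+4\lambda h.
\]
By the Cameron--Martin formula, the shift changes the law of the noise by at most $Ch/\sqrt\tau$ in total variation. Since $V$ and $F$ are bounded, the martingale property gives $V(t,x',m)-V(t,x,m)\le Ch(1+\sqrt L)$. Thus $L\le C(1+\sqrt L)$, which bounds $L$.

Suppose instead that $f,g$ are convex in $x$. Let $\Delta$ now denote differences between the characteristics from $x$ and $x'$. By \eqref{foc} and the co-coercivity of Lipschitz gradients of convex functions,
\begin{align*}
-\Delta X_t\cdot\Delta\alpha_t&=\E\Big[\int_t^T(\Delta\alpha\cdot\Delta\alpha-\Delta X\cdot\Delta F)\,ds-\Delta X_T\cdot\Delta G\Big]\\
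&\ge c\,\E\Big[|\Delta G|^2+\int_t^T|\Delta F|^2ds\Big]\ge c'|\Delta\alpha_t|^2.
\end{align*}
This again bounds $L$.

\emph{Step 2: stability.} Assume that $V$ is also Lipschitz in $m$, with any constant. By Lemma \ref{basic}(c) it is uniformly $\frac12$-H\"older in $t$. Fix $\delta>0$. Put $\delta(t)=\delta e^{\Lambda t}$ and $k=C\delta(T)$, where $C\ge K$ is the constant of Lemma \ref{basic}(a). Let $h'+\lambda h+2k=0$ with $h(T)=0$, and set
\[
\mathsf d(t)=\sup\big\{\|(V(t,m)-V(t,m'))^+\|:\ \rho(m+h(t),m')<\delta(t)\big\}.
\]
Suppose that $\mathsf d\le2k$ on $[t,T]$. Take a pair $m,m'$ as in the supremum, with optimally coupled characteristics $X,X'$. While $\rho(m_s+h(s),m'_s)<\delta(s)$, the drift of $Y=X+h$ is at most
\[
V(s,X_s,m'_s)+2k+h'\le V(s,Y_s,m'_s).
\]
By Lemma \ref{track} the strict inequality persists up to $T$. Hence $\rho(m_s,m'_s)\le\delta(T)$, and Lemma \ref{basic}(a) gives $\mathsf d(t)\le k$.

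Now $\mathsf d(T)\le k$. Since $h$ decreases and $\delta(\cdot)$ increases, $\mathsf d(t')\le\mathsf d(t)+C_V\sqrt{t-t'}$ for $t'<t$. Backward induction in small steps gives $\mathsf d\le k$ everywhere. Applied to the pair $m,\ m'+h(t)$, this proves \eqref{S} with $C_0$ depending only on $K,T,L$.

\emph{Step 3: the Lipschitz constant in $m$.} Let $\eps>0$, with $V$ as in Step 2. Let $\Gamma$ be the best constant such that
\[
|V(t,x,\Law(\xi))-V(t,x',\Law(\xi'))|\le\Gamma h\quad\text{whenever }|x-x'|\le h\text{ and }|\xi-\xi'|\le h\text{ a.s.}
\]
Assume $\Gamma\ge1$, and put $c=2+2|\Sigma w_*|$ and $\tau=1/(c\Gamma)$. We repeat the coupling of Step 1. If $t+\tau\le T$, drive the whole primed system by $B_s-2h(s-t)w_*/(\eps\tau)$. The essential supremum $\Delta$ of the distances between corresponding paths satisfies $\Delta\le(c-1)h+\Delta/c$, so $\Delta\le ch$. At time $t+\tau$, every primed path is therefore below the corresponding unprimed path, and $m'_{t+\tau}\le m_{t+\tau}$. If $t+\tau>T$, no shift is needed. As in Step 1 we obtain $\Gamma\le C(1+\sqrt\Gamma/\eps)$, so $\Gamma\le C\eps^{-2}$. By \eqref{S}, $V$ is Lipschitz in $m$ with constant $C_0(1+\Gamma)\le C\eps^{-2}$.

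\emph{Step 4: construction.} Start from $V(T)=G$. Suppose that $V$ has been constructed on $[t_1,T]$ and is $\Gamma_1$-Lipschitz in $(x,m)$, with $\Gamma_1\ge K$. Consider the bounded continuous functions $v$ on $[t_1-\tau,t_1]\times\R^d\times\Pone$ that are $2\Gamma_1$-Lipschitz in $(x,m)$ and for which $v+\lambda x$ is nondecreasing. Each such $v$ has unique conditional McKean--Vlasov flows and characteristics. They preserve the order of initial data, by Lemma \ref{track} with $\gamma_s=2\Gamma_1\rho(m_s,m'_s)$ and Gronwall's lemma. Using those started from $(t,x,m)$, define
\[
\mathcal Tv(t,x,m)=\E\Big[e^{-\lambda(t_1-t)}V(t_1,X_{t_1},m_{t_1})+\int_t^{t_1}e^{-\lambda(s-t)}\big(F(X_s,m_s)+\lambda v(s,X_s,m_s)\big)ds\Big].
\]
Integration by parts shows that $\mathcal Tv+\lambda x$ equals the right side of \eqref{hat} with $(s,s')=(t,t_1)$. So it is nondecreasing. By Gronwall's lemma, $\mathcal Tv$ has Lipschitz constant at most $e^{6\Gamma_1\tau}(\Gamma_1+\tau K+2\tau\lambda\Gamma_1)$, and $\sup|\mathcal Tv-\mathcal Tv'|\le C(\Gamma_1)\tau\sup|v-v'|$. Hence $\mathcal T$ has a fixed point when $\tau$ is small in terms of $\Gamma_1$.

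By the flow property, $e^{-\lambda s}v+\int^se^{-\lambda r}(F+\lambda v)dr$ is a martingale along the characteristics of the fixed point. So is $v+\int^sF\,dr$. This gives \eqref{foc} and $|v|\le M$, and extends $V$. Steps 1--3 bound $\Gamma_1$ independently of $t_1$, so finitely many extensions produce $V^\eps$ on $[0,T]$.

\emph{Step 5: optimality.} Fix a flow of any decoupling function $V$, and let $J$ be the cost against it. Take any control $\beta$ and a grid $(t_j)$ of mesh $\tau$. Let $\alpha^j$ follow $\beta$ before $t_j$ and the feedback $V(s,\cdot,m_s)$ afterwards. Let $D$ be the difference between the states of $\alpha^{j+1}$ and $\alpha^j$. Since $\alpha^j$ satisfies \eqref{foc} on $[t_j,T]$, the first order terms cancel in Taylor's formula, and
\[
J(\alpha^{j+1})-J(\alpha^j)\ge\frac12\E\int_{t_j}^T|\alpha^{j+1}-\alpha^j|^2ds-C\,\E\sup|D|^2.
\]
Also $\sup|D|^2\le e^{2LT}\tau\int_{t_j}^{t_{j+1}}|\alpha^{j+1}-\alpha^j|^2ds$. For small $\tau$ each difference is nonnegative. Summing over $j$ shows that the feedback is optimal.

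\emph{Step 6: uniqueness.} A solution $(\alpha,X,m)$ of the $\eps$-MFG satisfies \eqref{foc}, as one sees by differentiating the cost. Let $u(t)$ be the essential supremum of $|\alpha_t-V^\eps(t,X_t,m_t)|$. On $[t,T]$, Gronwall's lemma shows that $X$ is within $C_\eps\int_t^Tu$ of the characteristic of $V^\eps$ started from $(t,X_t,m_t)$. Both satisfy \eqref{foc}, so $u(t)\le C_\eps\int_t^Tu$. Hence $u=0$. \qed

\section{Proof of Proposition \ref{barrier}}\label{appC}

The reflection $x\mapsto-x$ preserves the assumptions and exchanges \eqref{Mp} with \eqref{Mm}. It is therefore enough to prove \eqref{Mp}, with tolerance $C\eta$ for small $\eta$, where $C$ depends only on $d$ and $M$. Write $V=V^\eps$ and $q=b-\ell$, and assume the two hypotheses of \eqref{Mp}. We choose $\tau$ small given $\eta$, and then $\nu=\eps^2/\tau$ small. These choices will not depend on $t,m,\ell,b$.

We shall bound $V$ from below by $\ell+pq$, where the weight $p\in(0,1)$ depends on three variables. They are the rescaled time $s$, the accumulated excess $u$ of the weight over $\frac12$, and the rescaled common noise $w$.

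\emph{Step 1: the weight.} Put $R_0=M_1+2$ and $c_d=1+\log(2d)$. Define
\[
\zeta(w)=-\eta\log\sum_{i=1}^de^{-(\Sigma w)_i/\eta}-\frac{w\cdot w}{2(R_0+2)^2\,w_*\cdot w_*},\qquad
\varphi(u)=-\eta\log\big(1+e^{-2M_1u/\eta}\big).
\]
Then $\varphi'>0$. Since $0\le q\le2M_1$,
\begin{equation}\label{cone}
\zeta(w)\le\Sigma w,\qquad\varphi(u)\le uq(x)\quad\text{for all }x.
\end{equation}
The function $\zeta$ is smooth and concave, and $\zeta((R_0+2)w_*)>R_0$ for small $\eta$. Hence $\nabla\zeta\ne0$ on $\{\zeta\le R_0\}$. The set
\[
Q=\{(s,u,w):\ 0\le s\le1,\ |u|\le s/2,\ \zeta(w)\ge-R_0\}
\]
is compact, and bounded independently of $\eta$. Set
\[
\psi(s,u,w)=\zeta(w)+\varphi(u)+\eta(s+c_d).
\]
Then $\psi(0,0,0)=\eta$, and $|\psi-\zeta|\le M_1+1$ on $Q$ for small $\eta$. In particular $\psi\le-1$ where $\zeta=-R_0$, and $\zeta\le R_0$ where $|\psi|\le1$.

Choose a smooth positive function $k(u,w)$ that equals $\varphi'(u)/(\nabla\zeta\cdot\nabla\zeta)$ where $|\zeta|\le R_0$. Let
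\[
p=\chi(k\psi/\nu),\qquad\chi(z)=(1+e^{-z})^{-1},\qquad \mathcal G=\partial_s+(p-\tfrac12)\partial_u+\tfrac\nu2\Delta_w.
\]
Since $\chi''=(1-2\chi)\chi'$,
\[
\mathcal Gp=\frac{\chi'(k\psi/\nu)}\nu\Big[k\eta+(p-\tfrac12)\big(\partial_u(k\psi)-\nabla_w(k\psi)\cdot\nabla_w(k\psi)\big)+\tfrac\nu2\Delta_w(k\psi)\Big].
\]
Where $|\psi|\le1$, the choice of $k$ makes the bracket equal to $k\eta+O(|\psi|)+O(\nu)$, with constants independent of $\nu$. This cancellation is the reason for the weight $\frac12$ in the rule. For small $\nu$ the bracket is thus positive on $\{|\psi|\le c\}$, for some $c=c(\eta)>0$. On the rest of $Q$, the factor $\chi'/\nu$ tends to $0$ uniformly. So for small $\nu$ we have, on $Q$,
\begin{equation}\label{pprop}
\mathcal Gp\ge-\eta,\qquad p\le\eta\ \text{ where }\psi\le-\eta,\qquad p(0,0,0)\ge1-\eta.
\end{equation}

\emph{Step 2: a reference population.} Let $a=2+4M_1$ and $a'=2a+3+c_d$. For $(s,u,w)\in Q$ and $\xi\sim m$, put
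\[
Y(s,u,w)=\xi+\sigma(W_{t+\tau s}-W_t)+\tau\Big[s\,\frac{\ell+b}2(\xi)+uq(\xi)+\Sigma w+\eta(a'-2as)\Big].
\]
There is a constant $C_2>0$ with $L\,\E^0|Y-\xi|\le C_2\sqrt\tau$ on $Q$. Put $\delta(s)=C_2\tau^{3/2}(1+s)e^{\Lambda\tau s}$, and take $\tau\le\frac12$ so small that $C_0\delta(1)\le\eta\tau$. We say that $m'$ \emph{dominates} $(s,u,w)\in Q$ if
\[
\rho\big(\Law(Y(s,u,w)),m'\big)<\delta(s).
\]
Let $m'$ dominate $(s,u,w)$. We have $\Law(Y)\ge P_{\tau s}m-(M_1+R_0)\tau$ and $R=2M_1+R_0+1$. Apply \eqref{speed} to the hypothesis $V(t,m-R\tau)\ge\ell$, over the time $\tau s$ and with $\delta=\tau$, and then apply \eqref{S}. For small $\tau$ and $\nu$ this gives
\[
V(t+\tau s,m')\ge\ell-\eta.
\]
If moreover $s=1$ and $\psi>-\eta$, then \eqref{cone} gives $\Law(Y)\ge m^*+\eta\tau$. The second hypothesis and \eqref{S} then give $V(t+\tau,m')\ge b-\eta$. Together with \eqref{pprop}, these bounds show that
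\begin{equation}\label{bdry}
V(t+\tau s,m')\ge\ell+pq-(1+2M_1)\eta\qquad\text{if }s=1\text{ or }\zeta(w)=-R_0.
\end{equation}

\emph{Step 3: propagation.} Let $\mathsf d(s)$ be the supremum of $\|(\ell+p(s,u,w)q-V(t+\tau s,m'))^+\|$ over all $(u,w,m')$ such that $m'$ dominates $(s,u,w)$. We claim that
\begin{equation}\label{boot}
\mathsf d\le2a\eta\ \text{ on }[s_0,1]\quad\Longrightarrow\quad\mathsf d(s_0)\le a\eta.
\end{equation}
Let $m'$ dominate $(s_0,u_{s_0},w_{s_0})$. Solve
\[
du_s=(p_s-\tfrac12)ds,\qquad w_s=w_{s_0}+\frac\eps\tau(B_{t+\tau s}-B_{t+\tau s_0}),\qquad p_s=p(s,u_s,w_s),
\]
up to the first time $S$ at which $s=1$ or $\zeta(w_s)=-R_0$. This process stays in $Q$ and has generator $\mathcal G$, so $\E p_S\ge p_{s_0}-\eta$.

Let $m'_s$ be the flow of $V$ from $(t+\tau s_0,m')$, indexed by the rescaled time. Couple its initial state optimally with $Y(s_0,u_{s_0},w_{s_0})$. In the original time, $Y_s=Y(s,u_s,w_s)$ has the same noise as a characteristic. As long as $m'_s$ dominates $(s,u_s,w_s)$, the drift of $Y$ satisfies
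\[
(\ell+p_sq)(\xi)-2a\eta\le V(t+\tau s,Y_s,m'_s)+L|Y_s-\xi|.
\]
Lemma \ref{track} then gives
\[
\rho(\Law^0(Y_s),m'_s)<e^{\Lambda\tau(s-s_0)}\big(\delta(s_0)+C_2\tau^{3/2}(s-s_0)\big)\le\delta(s).
\]
So domination persists up to $S$. By Lemma \ref{basic}(c) and \eqref{bdry}, for small $\tau$,
\[
V(t+\tau s_0,m')\ge\ell+(\E p_S)q-(2+2M_1)\eta\ge\ell+p_{s_0}q-a\eta.
\]
This proves \eqref{boot}.

Next, let $m'$ dominate $(s',u,w)$, and let $s>s'$. Take $X'\sim m'$ optimally coupled with $Y(s',u,w)$. The law of $X'+Y(s,u,w)-Y(s',u,w)$ dominates $(s,u,w)$, and it is within $C\sqrt{s-s'}$ of $m'$. For fixed $\eps$, both $V$ and $p$ are Lipschitz or H\"older in all variables, so $\mathsf d(s')\le\mathsf d(s)+C_{\eps,\tau,\eta}\sqrt{s-s'}$. By \eqref{bdry}, $\mathsf d(1)\le a\eta$. Backward induction using \eqref{boot} gives $\mathsf d(0)\le a\eta$.

Finally, $m+a'\eta\tau$ dominates $(0,0,0)$. By \eqref{pprop}, $V(t,m+a'\eta\tau)\ge b-(a+2M_1)\eta$. \qed

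\section{Proof of Proposition \ref{comparison}}\label{appD}

We drop the index $n$ and call the stability constant $C_0$. For $\theta>0$, let $h$ solve
\[
h'+\Lambda h+4\theta=0,\qquad h(T)=0,
\]
so that $0\le h\le C\theta$. Fix $\theta$ so small that $4\theta\le1$ and $\Lambda h\le1$. The symbol $o(1)$ refers to $n\to\infty$ with $\theta$ fixed, and is uniform in $t$ and $m$. Consider the statements
\begin{align*}
\mathsf P(t):&\quad V(t,m)\le V'(t,m+h(t))+\theta\quad\text{for all }m,\\
\mathsf Q(t):&\quad V(t,m)\le V'(t,m+h(t)-\tau)+3\theta\quad\text{for all }m.
\end{align*}
We prove the following two implications, for large $n$ and all $t$:
\begin{itemize}
\item[(I)] if $\mathsf Q$ holds on $[t,T]$, then $\mathsf P(t)$ holds;
\item[(II)] if $\mathsf P$ holds on the possibly empty interval $[t+\tau,T]$, then $\mathsf Q(t)$ holds.
\end{itemize}
Backward induction then gives $\mathsf P$ on $[0,T]$, which proves the proposition.

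\subsection*{Proof of (I)}
Take flows of $V$ from $(t,m)$ and of $V'$ from $(t,m+h(t))$, with characteristics $X,X'$ started at $\xi,\xi+h(t)$. Put $Y=X+h$ and $N_s=(\eps-\eps')\Sigma(B_s-B_t)$. The event $\{4e^{\Lambda T}\sup|N|\le\tau\}$ has probability $1-o(1)$. Fix a path of $B$ in it.

The essential supremum of $|(Y_s-X'_s)^+|$ over $\Omega^0$ is continuous in $s$ and vanishes at $t$. While it is below $\tau$, we have $m_s+h(s)-\tau\le m'_s$. By $\mathsf Q(s)$, the drift of $Y$ is then at most
\[
V'(s,X_s,m'_s)+3\theta+h'\le V'(s,Y_s,m'_s).
\]
Lemma \ref{track} keeps the supremum at most $\tau/2$, so it never reaches $\tau$. Thus $\sup_s\rho(m_s,m'_s)\le\tau$ on this event. Off the event it is at most $2MT+\sup|N|$. Lemma \ref{basic}(a) gives $V(t,m)\le V'(t,m+h(t))+o(1)$, which proves (I).

\subsection*{Proof of (II)}
We show that a failure of $\mathsf Q(t)$ forces $V'$ to vary by a fixed amount on many disjoint intervals of translations. This will contradict Lemma \ref{basic}(b).

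\emph{Step 1: constants.} For $r\ge1$, let $p_0(r)=\lceil(R+2+2M_1+r)/\theta\rceil$. Choose an integer $N(r)$ with
\begin{equation}\label{harm}
\sum_{p=p_0(r)}^{N(r)}\frac{\theta}{C_0(p-1)}>2dM_1,
\end{equation}
and set $r'=r+(3M_1+1)N(r)$. Define $r_0=1$ and $r_{i+1}=r_i'$. Fix an integer $J>2C_1/\theta$, and let $N_*=\max_{i<J}N(r_i)$. None of these numbers depends on $n$, $t$ or $m$.

If $T-t\le N_*\tau$, Lemma \ref{basic}(c) shows that $V(t,\cdot)$ and $V'(t,\cdot)$ are within $o(1)$ of $G$. Then $\mathsf Q(t)$ follows from \ref{A1} and \ref{A2}. From now on we assume $T-t>N_*\tau$.

\emph{Step 2: rescaling.} Fix $m$ and $\xi\sim m$, and write $h=h(t)$. For $0\le j\le N_*$ and a bounded Borel map $D:\R^d\to\R^d$, put
\begin{gather*}
\mu_j(D)=\Law\big(\xi+\tau D(\xi)+\sigma W_{j\tau}\big),\\
\Phi_j(D)=V\big(t+j\tau,\mu_j(D)\big),\qquad\Phi'_j(D)=V'\big(t+j\tau,\mu_j(D)+h-\Lambda hj\tau\big).
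\end{gather*}
These are $L$-Lipschitz functions of $x$, and they are nondecreasing in $D$. All maps $D$ used below are bounded by a constant depending only on $\theta$ and the data. We write
\begin{align*}
\Phi'_j(D)\gtrsim b\quad&\text{for}\quad\Phi'_j(D+o(1))\ge b-o(1),\\
\Phi_j(D)\lesssim c\quad&\text{for}\quad\Phi_j(D-o(1))\le c+o(1).
\end{align*}
For test pairs $\ell\le b$ and $c\le u$, the midpoint rule gives
\begin{align}
\Phi'_j(D-R)\gtrsim\ell,\quad\Phi'_{j+1}\big(D+\tfrac{\ell+b}2\big)\gtrsim b\quad&\Longrightarrow\quad\Phi'_j(D)\gtrsim b,\label{Rp}\\
\Phi_j(D+R)\lesssim u,\quad\Phi_{j+1}\big(D+\tfrac{c+u}2\big)\lesssim c\quad&\Longrightarrow\quad\Phi_j(D)\lesssim c.\label{Rm}
\end{align}
To prove \eqref{Rp}, lower $\ell$ and $b$ by $o(1)$, truncating at $-M_1$. Apply \eqref{Mp} at the measure $\mu=\mu_j(D+\kappa)+h-\Lambda hj\tau$, with $\kappa\in[0,1]$. This is the law of a variable $Z$ with $\E|Z-\xi-h|=O(\sqrt\tau)$. The function $v=(\ell+b)/2$ satisfies $v(Z)\ge v(\xi)-Lh-L|Z-\xi-h|$. Since $L\le\Lambda$,
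\[
\rho\big(\mu_{j+1}(D+v+\kappa)+h-\Lambda h(j+1)\tau,\ \mu^*\big)=o(\tau),
\]
uniformly in $\kappa$. By \eqref{S}, both hypotheses of \eqref{Mp} hold for a suitable $\kappa=o(1)$. The proof of \eqref{Rm} is the same, with $\mu=\mu_j(D-\kappa)$. We use these rules a bounded number of times, so the errors remain $o(1)$.

Since $h(t+j\tau)=h-(\Lambda h+4\theta)j\tau+o(\tau)$, the hypothesis of (II) gives
\begin{equation}\label{Pres}
\Phi'_j(D-4\theta j)\gtrsim\Phi_j(D)-\theta,\qquad j\ge1.
\end{equation}
Suppose that $\mathsf Q(t)$ fails at $m$, that is,
\begin{equation}\label{fail}
\Phi_0(0)\not\le\Phi'_0(-1)+3\theta.
\end{equation}
Fix $r\in\{r_0,\dots,r_{J-1}\}$ and $N=N(r)$. We will show that
\begin{equation}\label{jump}
\|\Phi'_0(-r)-\Phi'_0(-r')\|\ge\theta/2.
\end{equation}
Put $\ell=\Phi'_0(-r')$ and $c=\ell+2\theta$. By \eqref{speed} with $\delta=\tau$ and the choice of $r'$,
\begin{equation}\label{floor}
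\Phi'_j(D)\gtrsim\ell\qquad\text{for }j\le N\text{ and }D\ge-(2M_1+1)N.
\end{equation}
This supplies the first hypothesis in every use of \eqref{Rp} below.

\emph{Step 3: following $V$ forward.} Starting from $D_0=0$, define for $0\le j\le N$
\[
v_j=\Phi_j(D_j+R+1),\qquad u_j=c\vee v_j,\qquad D_{j+1}=D_j+\tfrac12(c+u_j).
\]
Each $(c,u_j)$ is a test pair, and $|D_{j+1}-D_j|\le M_1$.

We claim that $v_N\not\le c$. Otherwise $\Phi_N(D_N+1)\le c$. Then \eqref{Rm}, with $D=D_j+1$ and $u=u_j$, gives $\Phi_j(D_j+1)\lesssim c$ for $j=N-1,\dots,0$. Hence
\[
\Phi_0(0)\le\ell+2\theta+o(1)\le\Phi'_0(-1)+3\theta,
\]
contrary to \eqref{fail}.

\emph{Step 4: following $V'$ backward.} For $1\le j\le N$, define
\[
b_j=\ell\vee\max_{j\le i\le N}(v_i-\theta),\qquad\bar D_j=D_{j+1}+R+1+M_1-4\theta j,
\]
where maxima are taken pointwise and coordinatewise. Each $(\ell,b_j)$ is a test pair, and $b_j$ is nonincreasing in $j$. By Step 3,
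\begin{equation}\label{gap}
b_N\not\le\ell+\theta.
\end{equation}
Since $u_j\le b_j+2\theta$,
\begin{equation}\label{step}
D_{j+1}-D_j\le\tfrac12(\ell+b_j)+2\theta.
\end{equation}
We claim that
\begin{equation}\label{back}
\Phi'_j(\bar D_j)\gtrsim b_j,\qquad1\le j\le N.
\end{equation}
First, $\bar D_j\ge D_j+R+1-4\theta j$, so \eqref{Pres} gives $\Phi'_j(\bar D_j)\gtrsim v_j-\theta$. With \eqref{floor}, this proves the case $j=N$. Next, \eqref{step} gives $\bar D_{j+1}\le\bar D_j+\frac12(\ell+b_{j+1})$. If \eqref{back} holds for $j+1$, then \eqref{Rp} yields $\Phi'_j(\bar D_j)\gtrsim b_{j+1}$. Since $b_j=b_{j+1}\vee(v_j-\theta)$, the claim follows.

\emph{Step 5: returning to time $t$.} Let $\beta_j$ be the sum of the coordinates of $\int b_j\,dm$, and let $\bar\beta_p=\frac1p\sum_{j=1}^p\beta_j$. Then $|\bar\beta_p|\le dM_1$ and
\[
\bar\beta_{p-1}-\bar\beta_p=\frac{\bar\beta_p-\beta_p}{p-1}.
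\]
By \eqref{harm}, there is $p\in[p_0(r),N]$ with $\bar\beta_p-\beta_p\le\theta/C_0$.

Start from \eqref{back} at $j=p$, and apply \eqref{Rp} $p$ times with the fixed pair $(\ell,b_p)$. We obtain $\Phi'_0(D^*)\gtrsim b_p$, where by \eqref{step}
\[
D^*=\bar D_p-\frac p2(\ell+b_p)\le R+1+2M_1-2\theta p+\frac12\sum_{j=1}^p(b_j-b_p).
\]
The last term is nonnegative, and its norm in $L^1(m)$ is at most $\theta p/(2C_0)$. By \eqref{S} we may replace it by the constant $\theta p$, at the cost of an error $\theta p\tau=o(1)$ in the value. Thus
\[
\Phi'_0(R+1+2M_1-\theta p)\gtrsim b_p.
\]
Since $p\ge p_0(r)$, the argument is at most $-r-1$. Therefore $\Phi'_0(-r)\ge b_N-o(1)$. With \eqref{gap} and $\ell=\Phi'_0(-r')$, this proves \eqref{jump}.

\emph{Step 6: conclusion.} Apply \eqref{jump} for $r=r_0,\dots,r_{J-1}$. The map $y\mapsto V'(t,m+h+y)$ then has variation at least $J\theta/2>C_1$ on $[-r_J\tau,0]$. Once $r_J\tau\le1$, this contradicts Lemma \ref{basic}(b). So \eqref{fail} is impossible, and (II) holds. \qed

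\section{Proof of Theorem \ref{main}}\label{appE}

Fix an admissible $\Sigma$.

\emph{Step 1: the limit function.} Let $\eps_n,\eps'_n\to0$. By Proposition \ref{barrier}, we can choose $\eta_n,\tau_n\to0$ slowly enough that Proposition \ref{comparison} applies to $V^{\eps_n}$ and $V^{\eps'_n}$. Since the sequences are arbitrary, there are positive numbers $\omega(\bar\eps)\to0$ such that
\begin{equation}\label{cauchy}
V^\eps(t,m)\le V^{\eps'}(t,m+\omega)+\omega\qquad\text{for }0<\eps,\eps'\le\bar\eps,\quad\omega=\omega(\bar\eps).
\end{equation}
Define, coordinatewise,
\[
V^*(t,x,m)=\lim_{h\downarrow0}\limsup_{n\to\infty}V^{1/n}(t,x,m+h).
\]
This function is Borel and right-continuous along translations. It inherits Definition \ref{defdec}(i) and \eqref{S}, and \eqref{cauchy} gives \eqref{levy}.

The midpoint rule also passes to the limit. Fix a small $\tau$ with $L\tau\le\frac12$, and suppose that $V^*$ satisfies the hypotheses of \eqref{Mp}. By \eqref{levy}, $V^\eps$ satisfies them at $m+4\omega$, for the test pair lowered by $\omega$ and truncated at $-M_1$. Proposition \ref{barrier} and \eqref{levy} give $V^*(t,m+\eta\tau+5\omega)\ge b-\eta-2\omega$. For small $\eps$ this implies \eqref{Mp} with tolerance $2\eta$. The argument for \eqref{Mm} is the same.

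Given a finite partition of an interval of translations, enlarge each of its intervals by $\omega$ on both sides. For small $\omega$, no point lies in more than two enlarged intervals. So \eqref{levy} and Lemma \ref{basic}(b) show that
\begin{equation}\label{BV}
h\mapsto V^*(t,m+h)\ \text{ has locally bounded variation in the norm }\|\cdot\|.
\end{equation}
This proves (c). It also shows that right-continuity holds in norm.

\emph{Step 2: flows from regular points.} Let $(t,m)$ be regular, and let $h>0$ and $c=e^{-\lambda T}$. Let $X^\eps$ and $X^{\eps,\pm}$ be the equilibrium states started at time $t$ from $\xi\sim m$ and $\xi\pm h$. By Lemma \ref{basic}(b), \eqref{levy} and regularity,
\begin{equation}\label{squeeze}
X^{\eps,-}+ch\le X^\eps\le X^{\eps,+}-ch,\qquad\lim_{h\downarrow0}\limsup_{\eps\to0}\E\sup_s|X^{\eps,+}_s-X^{\eps,-}_s|=0.
\end{equation}
We claim that $X^{\eps,-}\le X^{\eps'}\le X^{\eps,+}$ with probability tending to one as $\eps,\eps'\to0$. Let $\omega$ be as in \eqref{cauchy}, and solve $y'=-\lambda y-\omega$ with $y(t)=h$. For small $\omega$ we have $y\ge ch/2>2\omega$. While $m^{\eps'}_s+\omega\le m^{\eps,+}_s$, inequality \eqref{cauchy} bounds the drift of $Y=X^{\eps'}+y$ by $V^\eps(s,Y_s,m^{\eps,+}_s)$. Lemma \ref{track} then gives
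\[
X^{\eps'}_s+ch/2-C\sup|N|\le X^{\eps,+}_s,
\]
where $N$ is the difference of the two common noise terms. On the event $\{C\sup|N|\le ch/4\}$, the ordering therefore persists up to $T$. The lower bound is proved in the same way.

All these processes differ by at most $2MT+2h+\sup|N|$. So \eqref{squeeze} gives $\E\sup|X^\eps-X^{\eps'}|^2\to0$. Call the limit $X^0$. The argument is unchanged if $X^{\eps'}$ is driven by an independent copy of $B$. Hence $X^0$ does not depend on $B$, and $m^0_s=\Law(X^0_s)$ satisfies $\E\sup_s\W(m^\eps_s,m^0_s)\to0$.

Fix $s$. By \eqref{levy}, \eqref{S} and the gaps in \eqref{squeeze}, with probability tending to one,
\[
V^\eps(s,m^{\eps,-}_s)-h\le V^*(s,m^0_s)\le V^\eps(s,m^{\eps,+}_s)+h.
\]
The same bounds hold for $V^\eps(s,m^\eps_s)$. Lemma \ref{basic}(a) and \eqref{squeeze} now give
\[
\E\|V^\eps(s,m^\eps_s)-V^*(s,m^0_s)\|\to0.
\]
By Gronwall's lemma all characteristics converge, and we can pass to the limit in \eqref{char} and \eqref{foc}. Thus $(m^0_s)$ is a flow of $V^*$. By \eqref{foc} and Doob's inequality, $\E\sup|\alpha^\eps-\alpha^0|^2\to0$.

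\emph{Step 3: flows from the other points.} Given any $(t,m)$, take $h_n\downarrow0$ with $(t,m+h_n)$ regular. Let $X^n$ be the limit from Step 2 that starts at $\xi+h_n$. These processes decrease in $n$, by Lemma \ref{basic}(b) for $V^\eps$. Their drifts are bounded, so they converge uniformly in time and in $L^1$ to a process $X$. Let $m^n_s$ and $m_s$ be the laws of $X^n_s$ and $X_s$. For some $\delta_n\to0$, \eqref{S} gives
\[
V^*(s,m_s)\le V^*(s,m^n_s)\le V^*(s,m_s+\delta_n)+\delta_n.
\]
By right-continuity, $V^*(s,m^n_s)\to V^*(s,m_s)$ in norm. We pass to the limit in \eqref{char} and \eqref{foc} again. So $V^*$ is a decoupling function at level $0$, and by Step 1 it is risk-dominant.

\emph{Step 4: uniqueness.} Let $V$ and $V'$ be risk-dominant. Proposition \ref{comparison}, applied to constant sequences, gives $V(t,m)\le V'(t,m+\eta)+\eta$ for all $\eta>0$. Right-continuity gives $V\le V'$, and by symmetry $V=V'$. This proves (a). In particular $V^*$ does not depend on $\Sigma$, which completes (b).

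By Lemma \ref{basic}(b), every flow of $V^*$ from a regular point $(t,m)$ lies between flows from $(t,m\pm h)$, whose distance tends to $0$ with $h$. The flow is therefore unique, and Step 2 gives (d). \qed

\section{Proof of Theorem \ref{gauss}}\label{appF}

Let $\mathcal O$ be the set of $m$ such that $\|V^*(0,m+h)-V^*(0,m)\|=O(|h|)$ as $h\to0$. Such points are regular. The variation function in \eqref{BV} is monotone, hence differentiable almost everywhere. So $\mathcal O$ contains almost every diagonal translate of every measure, and it is dense. Fix $m_0\in\mathcal O$. Constants may now depend on $m_0$, and $|\cdot|_p$ denotes the norm of $L^p(\Omega^0)$.

\emph{Step 1: a Lipschitz bound along the selected flow.} Let $m^\pm$ be flows of $V^*$ from $(0,m_0\pm h)$, and let $c=e^{-\lambda T}$. Lemma \ref{basic}(a),(b) gives, for all $h>0$,
\[
m^-_t+ch\le m^0_t\le m^+_t-ch,\qquad\|V^*(t,m^+_t)-V^*(t,m^-_t)\|\le Ch.
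\]
Together with \eqref{S}, this yields
\begin{equation}\label{onept}
\|V^*(t,m)-V^*(t,m^0_t)\|\le C\,\W(m,m^0_t)\qquad\text{for all }(t,m).
\end{equation}
Let $X$ be the state along a flow of $V^*$ started at time $s$ from $X^0_s+\zeta$, where $\zeta$ is $\F^0_s$-measurable. By \eqref{onept} and Gronwall's lemma,
\begin{equation}\label{lipflow}
\sup_{t\ge s}|X_t-X^0_t|\le C(|\zeta|+|\zeta|_1).
\end{equation}
Similarly, \eqref{levy} and \eqref{onept} give, with $B^*=\sup_t|B_t|$,
\begin{equation}\label{rough}
\sup_t|X^\eps_t-X^0_t|\le C\big(\omega(\eps)+\eps B^*\big).
\end{equation}
We also record a consequence of \ref{A4}. For two processes $X',X''$, put $D=X'-X''$ and $Z=|X'-X^0|+|X''-X^0|$. Then
\begin{equation}\label{taylor}
\big|H(X'_t,\Law^0(X'_t))-H(X''_t,\Law^0(X''_t))-\mathcal D_HD_t\big|\le C(Z_t+|Z_t|_1)\,|D_t|_\infty.
\end{equation}

\emph{Step 2: the linear system without common noise.} Let $p\in\{1,\infty\}$. Let $U,r$ be bounded $\F^0_t$-adapted processes on $[s,T]$ with $dU=(\mathcal KU+r)dt$. We claim that
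\begin{equation}\label{lin}
\sup_{t\ge s}|U_t|_p\le C\Big(|U_s|_p+\sup_{t\ge s}|r_t|_p\Big),
\end{equation}
with $C$ independent of $s$.

First let $\zeta$ be bounded and $\F^0_s$-measurable, and start a flow of $V^*$ from $X^0_s+h\zeta$. By \eqref{lipflow}, the quotient $(X-X^0)/h$ is bounded by $C(|\zeta|+|\zeta|_1)$. By \eqref{foc} and \eqref{taylor}, it solves the linear equation with $r=O(h)$. Take a weak limit of its time derivative in $L^2$, along a sequence $h\to0$. We obtain a solution $U^\zeta$ with $r=0$ and $U^\zeta_s=\zeta$. It satisfies $\sup_t|U^\zeta_t|_p\le C_*|\zeta|_p$, where $C_*\ge1$ does not depend on $s$.

Estimate \eqref{lin} is trivial for $s=T$. Suppose that it holds at $s_1$ with some constant $C(s_1)$. Let $U$ be a solution on $[s,T]$, where $s_1-\tau\le s\le s_1$. Write $u=\sup_{t\ge s}|U_t|_p$ and $\bar r=\sup_{t\ge s}|r_t|_p$. Applying the hypothesis to $U-U^\zeta$ on $[s_1,T]$, with $\zeta=U_{s_1}$, gives
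\[
\sup_{t\ge s_1}|U_t|_p\le C_*|U_{s_1}|_p+C(s_1)\bar r.
\]
We also have $|(\mathcal KU)_t|_p\le C'u$, where $C'$ depends only on the data. Hence
\[
u\le C_*\big(|U_s|_p+\tau C'u+\tau\bar r\big)+C(s_1)\bar r.
\]
With the fixed step $\tau=1/(2C_*C')$, finitely many iterations prove \eqref{lin}.

\emph{Step 3: $\mathcal O$ is open.} Let $\W(m,m_0)\le\delta$ and $|h|\le\delta$. Couple $\xi'\sim m$ optimally with $\xi$; enlarging the initial $\sigma$-field does not affect the constants above. Let $X',X''$ be the states along flows of $V^*$ from $\xi'+h$ and $\xi'$. Put $D=X'-X''$ and $u=\sup_t|D_t|_1\ge|h|$.

Lemma \ref{basic}(a) gives $\|V^*(t,m'_t)-V^*(t,m''_t)\|\le Cu$, so $|D_t|_\infty\le Cu$ by Gronwall's lemma. By \eqref{lipflow} and \eqref{taylor}, $D$ solves the linear equation with $|r_t|_1\le C\delta u$. Then \eqref{lin} with $p=1$ gives $u\le C|h|+C\delta u$. For small $\delta$ we get $u\le C|h|$. Hence $\|V^*(0,m+h)-V^*(0,m)\|\le C|h|$, and $m\in\mathcal O$.

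\emph{Step 4: the linear system with common noise.} Let $q\ge2$ and $\kappa\in\R$. Suppose that $U,A$ are continuous and adapted, that $\tn U_q<\infty$, and that
\[
U_t=\int_0^tA_s\,ds+\kappa\Sigma B_t,\qquad A=\mathcal KU+r,\qquad|r_t|_\infty\le\E[\varrho\,|\,\F^B_t],
\]
for some $\varrho\in L^q(\tilde\Omega)$. Fix $s$ and the path of $B$ up to time $s$, and integrate out the later increments of $B$. The coefficients of $\mathcal K$ do not depend on $B$, so the averaged process solves the equation of Step 2 on $[s,T]$. Its initial value is $U_s$, and its source is bounded by $\E[\varrho\,|\,\F^B_s]$. By \eqref{lin} with $p=\infty$,
\[
|A_s|_\infty\le C\big(|U_s|_\infty+\E[\varrho\,|\,\F^B_s]\big).
\]
Gronwall's lemma and Doob's inequality give
\begin{equation}\label{linB}
\tn U_q+\tn A_q\le C_q\big(|\kappa|+\|\varrho\|_{L^q}\big).
\end{equation}
In particular \eqref{var} has at most one solution with $\tn U_2<\infty$.

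\emph{Step 5: the expansion.} Let $D^\eps=X^\eps-X^0$ and $\Delta=\sup_t|D^\eps_t|_\infty$. By \eqref{foc} and \eqref{taylor}, Step 4 applies to $(D^\eps,\alpha^\eps-\alpha^0)$ with $\kappa=\eps$ and $\varrho=C\Delta^2$. By \eqref{rough},
\[
\Delta^2\le C\omega(\eps)\Delta+C\eps B^*(1+B^*).
\]
So \eqref{linB} with $q=4$ gives $\|\Delta\|_{L^4}\le C\eps+C\omega(\eps)\|\Delta\|_{L^4}$. For small $\eps$ it follows that $\|\Delta\|_{L^4}\le C\eps$, and then $\|\varrho\|_{L^2}\le C\eps^2$.

Now apply \eqref{linB}, with $q=2$ and $\kappa=0$, to $D^\eps/\eps-D^{\eps'}/\eps'$. This difference and its drift have norms at most $C(\eps+\eps')$. Hence $(D^\eps,\alpha^\eps-\alpha^0)/\eps$ converges at rate $\eps$ in $\tn\cdot_2$. The limit $(U,A)$ solves \eqref{var}, and the stated estimate follows.

\emph{Step 6: Gaussianity.} Write the solution as $U(B)$, and let $B'$ be an independent copy of $B$. Both $U((B+B')/\sqrt2)$ and $(U(B)+U(B'))/\sqrt2$ solve \eqref{var} driven by $(B+B')/\sqrt2$, in the filtration enlarged by $B'$. Step 4 holds in that filtration, so they coincide, and so do their drifts.

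Fix a point of $\Omega^0$ outside a null set. Every finite linear combination $Z$ of values of $(U,A)$ then has finite variance and has the law of $(Z+Z')/\sqrt2$, where $Z'$ is an independent copy. So $Z$ is centered. Iterating this identity and applying the central limit theorem shows that $Z$ is Gaussian. \qed

\end{document}
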